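\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\Br}{B^{\otimes r}}
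\newcommand{\diff}{\mathrm{d}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\pd}{\operatorname{PD}}
\newcommand{\Cov}{\operatorname{Cov}}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\title{On the sharp stability of filtrations and persistence diagrams\\ with applications to dependent data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far $r$ uniform random points in a convex body in $\R^d$ can be moved before the ordered list of birth and death simplices of their persistence diagram changes. Results of Krebs and Rademacher bound the probability that a perturbation of size $t$ can cause such a change by $O(r^4t)$ for the Vietoris--Rips filtration and by $O(r^{2d+2}t)$ for the \v Cech filtration. We prove the bound $O(r^{2+1/d}t)$ for both, and show that in degree $k$ the probability is asymptotic to $1-\exp(-\kappa_k r^{2+1/d}t)$, uniformly in $t$. We also obtain the corresponding law for the order of all simplices, where the exponents $4$ and $2d+2$ are exact. Linearity in $t$ extends to every subanalytic filtration function. As an application, we prove a functional central limit theorem for time series of diagrams under a weaker dependence condition.
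\end{abstract}

\section{Introduction}

This paper concerns the largest perturbation of a point cloud that leaves the combinatorial structure of its filtration, or of its persistence diagram, intact. Background on persistent homology can be found in Edelsbrunner and Harer \cite{EH}.

Let $d\ge2$ and let $M\subset\R^d$ be compact and convex, scaled to have volume one. Lebesgue measure on $M^r$ is then the law $\p$ of $r$ independent uniform points. For $x\in M^r$, let $\rho(x)$ be the distance by which all points can be moved without changing the order in which the simplices enter the filtration. The main stability result of Krebs and Rademacher \cite[Theorems 2.4 and 2.6]{KR} is
\begin{equation}\label{E:KR}
\p(\rho\le t)\le C r^{2q}t,\qquad q=\begin{cases}2,&\text{Vietoris--Rips filtration,}\\ d+1,&\text{\v Cech filtration.}\end{cases}
\end{equation}
They use it to ensure that the $k$th persistence diagrams of two nearby clouds are generated by the same simplices in the same order. Let $\rho_k\ge\rho$ be the radius on which this conclusion holds; it is defined in Section~\ref{S:Stability}.

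Our results fall into three parts. In the first and main part we show that, for both filtrations and all degrees $k$,
\begin{equation}\label{E:New}
\p(\rho_k\le t)\le Cr^{2+1/d}t .
\end{equation}
This bound also holds for a class of dependent points. We then determine both probabilities asymptotically. As $r\to\infty$, with $k\le d-1$ in the \v Cech case,
\[
\p(\rho_k\le t)\sim 1-\exp(-\kappa_k r^{2+1/d}t),\qquad \p(\rho\le t)\sim 1-\exp(-\kappa r^{2q}t),
\]
where $\kappa_k,\kappa\in(0,\infty)$ and the ratios tend to one uniformly in $t>0$. The second formula turns \eqref{E:KR} into an asymptotic equality. It also shows that \eqref{E:New} cannot be reached through any estimate of $\rho$. For the \v Cech filtration in $\R^3$, for example, $\rho$ has order $r^{-8}$ and $\rho_k$ has order $r^{-7/3}$.

The second part treats general filtration functions. For these, a bound $\p(\rho\le t)\le Ct^\alpha$ with some $\alpha\in(0,1]$ is imposed as a hypothesis in \cite[Assumption 2.1]{KR}. We observe that it holds with $\alpha=1$ for every subanalytic filtration function.

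The third part applies these bounds to time series. If $\gamma_2(m)$ is the $L^2$ coupling coefficient of the point clouds, the functional central limit theorem behind the break tests of \cite{KR} requires at least $\sum_m\gamma_2(m)^{1/3}<\infty$. We show that $\sum_m\gamma_2(m)^{2/3}<\infty$ suffices.

\medskip
Chazal and Divol \cite{CD} proved that the order of the simplices is locally constant almost everywhere. The regions of constant order also underlie the differential calculus of Leygonie et al.\ \cite{LOT}. We know of no earlier improvement of \eqref{E:KR}. Topaz \cite{Topaz} gives criteria for the exact invariance of Betti numbers on a fixed grid of scales. Friedlander \cite{Fr} obtains an exponential limit for a different stability radius, that of linear programs with Gaussian costs.

Several ingredients of the proofs are known. The estimate for tubes is classical; see Wongkew \cite{Wo} and Yomdin and Comte \cite{YC}. The fact that homology changes only near empty balls is the basis of the Morse-theoretic arguments of Kahle \cite{Ka} and of Bobrowski and Adler \cite{BA}. For flag complexes, our version is an instance of the edge collapse of Boissonnat and Pritam \cite{BP}. Poisson limits for rare configurations of independent points go back to Silverman and Brown \cite{SB}, and we use the Chen--Stein bound of Arratia et al.\ \cite{AGG}. Hiraoka et al.\ \cite{HST} compare a diagram with the diagrams of small cubes to prove a law of large numbers.

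The main difficulty in the limit law for $\rho_k$ is that the role of a simplex in the diagram can depend on distant points, while a near coincidence of two given filtration times is a very rare event. We handle this with a local criterion that determines the role of most simplices and survives perturbations (Lemma~\ref{L:Settled}). The exceptions are counted by a boundary argument in the spirit of Burton and Keane \cite{BK}.

\medskip
We mostly keep the notation of \cite{KR}. We write $[r]=\{1,\dots,r\}$, where $r\ge2$, and $x_J=(x_j:j\in J)$. The Euclidean norm is $\|\cdot\|$, the closed ball is $B(z;\epsilon)$, and $\Br(x;\epsilon)=\prod_{i\le r}B(x_i;\epsilon)$. The closed $t$-neighborhood of a set $S$ is $S^{(t)}$, and $\lambda^n$ is Lebesgue measure on $\R^n$. The positive constants $c,C$ may change from line to line. Homology has coefficients in a fixed field.

\medskip
Section~\ref{S:Stability} states the stability results and Section~\ref{S:Features} their consequences for feature vectors. The proofs are in Section~\ref{S:Proofs}. The results quoted from the literature are collected in Appendix~\ref{S:External}.

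\section{Stability of filtrations and of their diagrams}\label{S:Stability}

A filtration function is a family $\phi=(\phi[J])$ of continuous functions of $x=(x_1,\dots,x_r)$, indexed by the nonempty sets $J\subseteq[r]$, such that $\phi[I]\le\phi[J]$ for $I\subseteq J$. It defines the complexes
\[
K_u=\{J:\phi[J](x)\le u\},\qquad K_{u-}=\{J:\phi[J](x)<u\}.
\]
The diagram $\pd_k(x)$ is the multiset of the birth--death pairs $(b,e)$ of $(H_k(K_u))_u$ with $b<e<\infty$.

Unless stated otherwise, $\phi$ is one of the following two functions on $(\R^d)^r$:
\begin{align*}
\text{Vietoris--Rips:}\quad&\phi[J](x)=\max_{i,j\in J}\|x_i-x_j\|,&&(q,L)=(2,2),\\
\text{\v Cech:}\quad&\phi[J](x)=\min_{z\in\R^d}\max_{j\in J}\|x_j-z\|,&&(q,L)=(d+1,1).
\end{align*}
In both cases $\phi[J]$ is semialgebraic, convex, translation invariant and positively homogeneous of degree one, and $\phi[J]\le\diam x_J\le2\phi[J]$. Moreover,
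\begin{equation}\label{E:Basic}
\phi[J]=\max_{I\subseteq J,\ |I|\le q}\phi[I],\qquad |\phi[J](x)-\phi[J](y)|\le L\epsilon\quad\text{for }y\in\Br(x;\epsilon).
\end{equation}

The \emph{order} of a family $\cR$ of index sets is the collection of the signs (in $\{-1,0,1\}$) of $\phi[I]-\phi[J]$ for $I,J\in\cR$. Put
\begin{equation}\label{E:Rho}
\rho_{I,J}(x)=\sup\{\epsilon\ge0:\ \phi[I]-\phi[J]\text{ has constant sign on }\Br(x;\epsilon)\},\qquad \rho=\min_{I,J}\rho_{I,J}.
\end{equation}
By \eqref{E:Basic}, the minimum can be restricted to $|I|,|J|\le q$. We call $x$ \emph{generic} if $\rho(x)>0$, which holds almost everywhere. A set $J$ is \emph{minimal} at $x$ if $\phi[I](x)<\phi[J](x)$ for all nonempty $I\subsetneq J$. At a generic point, each positive filtration time belongs to exactly one minimal set (Lemma~\ref{L:Minimal}). The ordered list of minimal sets and the order of all sets determine each other, so $\rho$ is the functional of \cite{KR}.

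Let $x$ be generic. Let $\cC_k(x)$ be the family of minimal sets $J$ for which $\phi[J](x)$ is a birth or death time of $\pd_k(x)$. There are $J_1,J_1',\dots,J_N,J_N'\in\cC_k(x)$ such that
\begin{equation}\label{E:Rep}
\pd_k(y)=\big\{(\phi[J_i](y),\phi[J_i'](y)):1\le i\le N\big\}
\end{equation}
for $y=x$. We define
\[
\rho_k(x)=\sup\big\{\epsilon\ge0:\ \text{on }\Br(x;\epsilon),\text{ the order of }\cC_k(x)\text{ is constant and \eqref{E:Rep} holds}\big\},
\]
and $\rho_k(x)=0$ if $x$ is not generic. Within this radius no feature appears or disappears, every feature keeps its two index sets, and no two birth or death times cross. The pairing of index sets depends only on the order of all sets, so $\rho_k\ge\rho$.

The upper bound does not need independence.

\begin{assumption}\label{A:Density}
The random cloud $\cX=(X_1,\dots,X_r)$ takes values in $M^r$. For each $i$, the conditional law of $X_i$ given the other points has a density on $M$ with values in $[1/\Theta,\Theta]$.
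\end{assumption}

Lebesgue measure on $M^r$ is the case $\Theta=1$. Any $r$ consecutive states of a stationary Markov chain on $M$ with transition density in $[1/\theta,\theta]$ satisfy the assumption with $\Theta=\theta^4$.

\begin{theorem}\label{T:Upper}
Consider the Vietoris--Rips or the \v Cech filtration. Under Assumption~\ref{A:Density} there is a constant $C$, depending only on $d$, $\diam M$ and $\Theta$, such that for all $r\ge2$ and $t>0$
\[
\p\Big(\min_{k\ge0}\rho_k(\cX)\le t\Big)\le Cr^{2+1/d}\,t .
\]
\end{theorem}

In the next two theorems the points are independent and uniform on $M$.

\begin{theorem}[Limit law for the diagram]\label{T:Diagram}
Consider the Vietoris--Rips filtration with $k\ge0$ or the \v Cech filtration with $0\le k\le d-1$. The measure
\[
S\mapsto r^{-1}\,\E\,\#\big\{J\in\cC_k(\cX):\ |J|\ge2,\ r^{1/d}\phi[J](\cX)\in S\big\}
\]
has a density $g_{k,r}$ on $(0,\infty)$. As $r\to\infty$, it converges in $L^1$ to a bounded function $g_k\neq0$ that does not depend on $M$. With $\kappa_k=2L\int g_k^2$,
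\[
\lim_{r\to\infty}\ \sup_{t>0}\ \bigg|\frac{\p(\rho_k(\cX)\le t)}{1-\exp(-\kappa_kr^{2+1/d}t)}-1\bigg|=0 .
\]
\end{theorem}

\begin{theorem}[Limit law for the filtration]\label{T:Filtration}
Consider the Vietoris--Rips or the \v Cech filtration. Let $g$ be the density of the measure $S\mapsto\p(J\text{ is minimal},\ \phi[J]\in S)$, where $|J|=q$. Then $\kappa=2L\,(q!)^{-2}\int g^2$ is positive and finite, and
\[
\lim_{r\to\infty}\ \sup_{t>0}\ \bigg|\frac{\p(\rho(\cX)\le t)}{1-\exp(-\kappa r^{2q}t)}-1\bigg|=0 .
\]
\end{theorem}

\begin{remark}
In particular, $r^{2+1/d}\rho_k$ and $r^{2q}\rho$ converge in law to exponential variables with rates $\kappa_k$ and $\kappa$. For the Vietoris--Rips filtration, $\kappa$ is the integral of the squared density of $\|X_1-X_2\|$. We have no closed form for $g_k$. The exponent $2+1/d$ arises because the diagram has on the order of $r$ birth and death times, typically of size $r^{-1/d}$, and $\rho_k$ is governed by the smallest gap between them. If the order requirement is dropped from the definition of $\rho_k$, Theorem~\ref{T:Upper} remains true, but we do not claim that it remains sharp.
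\end{remark}

For a general filtration function defined on $M^r$, the ball in \eqref{E:Rho} is intersected with $M^r$. We call $\phi$ \emph{subanalytic} if its graph is a subanalytic set. Subanalyticity is part of the standing conditions (K5) and (K5$'$) of \cite{CD,KR}.

\begin{theorem}\label{T:General}
For every subanalytic filtration function on $M^r$ there is a constant $C$ such that $\lambda^{dr}(\{x\in M^r:\rho(x)\le t\})\le Ct$ for all $t>0$.
\end{theorem}

The gradient bound and the additional hypotheses of \cite[Theorem 2.9]{KR} are therefore not needed for this conclusion.

\section{Feature vectors of weakly dependent point clouds}\label{S:Features}

The diagram $\pd_k(x)$ has at most $N_k=\binom r{k+1}$ points. List them in lexicographic order, and put copies of $(0,0)$ in front until the list has length $N_k$. This gives a vector $Z_k(x)\in\R^{2N_k}$. It is the feature vector of \cite{KR}, with a fixed padding and with ties in birth broken by death. For the Vietoris--Rips and \v Cech filtrations, \eqref{E:Basic} gives
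\begin{equation}\label{E:Lip}
\|Z_k(x)-Z_k(y)\|_\infty\le Lt\qquad\text{if }y\in\Br(x;t)\text{ and }t<\rho_k(x).
\end{equation}
The exponent $2+1/d$ is a property of this vector and does not depend on our definition of $\rho_k$. To state this, let $\zeta_k(x)$ be the infimum of all $\epsilon$ such that $Z_k$ has a discontinuity in $\Br(x;\epsilon)$.

\begin{proposition}\label{P:Jump}
In the setting of Theorem~\ref{T:Diagram}, let $k\ge1$. There are $c,C>0$ such that for all sufficiently large $r$ and all $t>0$
\[
c\min\{1,r^{2+1/d}t\}\le\p(\zeta_k(\cX)\le t)\le C\min\{1,r^{2+1/d}t\}.
\]
\end{proposition}

Now let $\cX_j=(X_{j,1},\dots,X_{j,r})=F(\epsilon_j,\epsilon_{j-1},\dots)\in M^r$, $j\in\Z$, where $F$ is measurable and the $\epsilon_j$ are iid. Define $\cX_j^{(m)}$ by replacing $\epsilon_{j-m},\epsilon_{j-m-1},\dots$ with independent copies. Put $Z_{k,j}=Z_k(\cX_j)$, $Z_{k,j}^{(m)}=Z_k(\cX_j^{(m)})$ and
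\[
\gamma_\nu(m)=\E\Big[\max_{i\le r}\|X_{0,i}-X^{(m)}_{0,i}\|^\nu\Big]^{1/\nu},\qquad\nu\ge1 .
\]
This is at most the coefficient used in \cite{KR}, which is a sum over $i$.

\begin{theorem}\label{T:Approx}
Let $p,\nu\ge1$.
\begin{itemize}
\item[(a)] Let $\phi$ be the Vietoris--Rips, the \v Cech or any subanalytic filtration function, and let $\cX_0$ have a bounded density. Then $\E\|Z_{k,0}-Z_{k,0}^{(m)}\|_\infty^p\le C\gamma_\nu(m)^{\nu/(\nu+1)}$, with $C$ independent of $m$.
\item[(b)] Let $\phi$ be the Vietoris--Rips or the \v Cech filtration function, and let $\cX_0$ satisfy Assumption~\ref{A:Density}. Then, with $C$ independent of $m$, $k$ and $r$,
\[
\E\|Z_{k,0}-Z_{k,0}^{(m)}\|_\infty^p\le C\big(r^{2+1/d}\gamma_\nu(m)\big)^{\nu/(\nu+1)} .
\]
\end{itemize}
\end{theorem}

With $\nu=p$, part (a) shows that $(Z_{k,j})_j$ is $L^p$-$m$-approximable in the sense of \cite{HK} whenever $\sum_m\gamma_p(m)^{1/(p+1)}<\infty$. This is the conclusion of \cite[Theorem 3.4]{KR} with $\alpha=1$, now without a hypothesis on $\rho$. For the invariance principle less is needed.

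\begin{cor}\label{C:FCLT}
In the setting of Theorem~\ref{T:Approx}(a), suppose that $\sum_m\gamma_\nu(m)^{\nu/(\nu+1)}<\infty$ for some $\nu\ge1$. Let $f\colon\R^{2N_k}\to\R^\ell$ be Lipschitz. Then $\Gamma=\sum_{j\in\Z}\Cov(f(Z_{k,j}),f(Z_{k,0}))$ converges absolutely, and
\[
n^{-1/2}\sum_{j=1}^{\lfloor n\,\cdot\rfloor}\big(f(Z_{k,j})-\E f(Z_{k,0})\big)
\]
converges weakly, in the Skorohod space on $[0,1]$, to a Brownian motion with covariance matrix $\Gamma$.
\end{cor}

If $\Gamma$ is invertible and is estimated consistently, the continuous mapping theorem gives the null limits of the CUSUM statistics in \cite[Theorem 4.1]{KR} under this condition. When $\gamma_2(m)\asymp m^{-a}$, it suffices that $a>3/2$, instead of $a>3$.

\section{Technical details}\label{S:Proofs}

\subsection{Tubes and minimal sets}

The word \emph{definable} is explained in Theorem~\ref{X:Tame}. The first lemma is standard \cite{Wo,YC}; we include the short proof.

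\begin{lemma}\label{L:Tube}
Let $(S_a)_{a\in\R}$ be a definable family of subsets of a fixed ball in $\R^n$, each with empty interior. Then $\lambda^n(S_a^{(t)})\le Ct$ for all $a$ and all $0<t\le1$.
\end{lemma}

\begin{proof}
As $S_a$ is a null set, there is a cubical grid of mesh $t$ with no vertex in $S_a$. In each closed cube that meets $S_a$, choose a face $F$ of least dimension that meets $S_a$. Its dimension $j$ is positive, and its relative boundary misses $S_a$. Hence the relative interior of $F$ contains a connected component of the intersection of $S_a$ with the affine hull of $F$. Only $O(t^{j-n})$ flats of the grid of dimension $j$ meet the ball, and each cuts $S_a$ in a bounded number of components. A face belongs to at most $2^n$ cubes. So $O(t^{1-n})$ cubes meet $S_a$, and the concentric cubes of side $3t$ cover $S_a^{(t)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:General}]
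The graph of $\phi$ is compact and subanalytic, hence definable. Let $S$ be the union over $I,J$ of the boundaries of the sets $\{y\in M^r:\phi[I](y)<\phi[J](y)\}$. It is bounded, definable and has empty interior. If $\rho(x)\le t$, the connected set $M^r\cap\Br(x;t')$ meets $S$ for every $t'>t$. Thus $x\in S^{(\sqrt r\,t)}$. Apply Lemma~\ref{L:Tube}; for $\sqrt r\,t>1$ the claim is trivial.
\end{proof}

Until Section~\ref{SS:Features}, $\phi$ is the Vietoris--Rips or the \v Cech filtration function.

\begin{lemma}\label{L:Volume}
\begin{itemize}
\item[(a)] Let $2\le|J|\le q$ and fix one point of $x_J$. The image under $\phi[J]$ of Lebesgue measure on the other points has the density $c_{|J|}u^{d(|J|-1)-1}$, $u>0$, where $c_{|J|}<\infty$.
\item[(b)] Let $|I|,|J|\le q$ and $m=|I\cup J|$. If $I\cap J\ne\emptyset$, put $\iota=1$ and fix one point of $x_{I\cap J}$. Otherwise put $\iota=2$ and fix one point of $x_I$ and one of $x_J$. For $u,t>0$, the positions of the other $m-\iota$ points for which $\phi[I]\vee\phi[J]\le u$ and $\rho_{I,J}\le t$ have measure at most $Cu^{d(m-\iota)-1}t$. Here $C$ depends only on $d$.
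\end{itemize}
\end{lemma}

\begin{proof}
(a) The set $\{\phi[J]\le u\}$ is the dilate by $u$ of the bounded set $\{\phi[J]\le1\}$.

(b) If $m=\iota$, both sets are singletons and $\rho_{I,J}=\infty$. Otherwise, by homogeneity, we may take $u=1$. Subtract from each free point the fixed point of its index set. This gives a vector $v$ in a bounded subset of $\R^{d(m-\iota)}$, so it suffices to treat small $t$. By translation invariance, $\phi[I]-\phi[J]=\psi(v)$ for one of finitely many semialgebraic functions $\psi$. If $\rho_{I,J}\le t$, then $v$ is within distance $2\sqrt m\,t$ of the boundary of $\{\psi>0\}$ or of $\{\psi<0\}$. Apply Lemma~\ref{L:Tube} to the parts of these boundaries in a large ball.
\end{proof}

By part (b), almost every $x\in(\R^d)^r$ is generic. Our random clouds have densities, so we always assume that they are generic.

\begin{lemma}\label{L:Minimal}
Let $J$ be minimal at $x$, with $|J|\ge2$, and put $R=\phi[J](x)/L$.
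\begin{itemize}
\item[(a)] The points $x_J$ are affinely independent. They lie on the sphere of radius $R$ about a point $z=\sum_{j\in J}w_jx_j$, where the weights $w_j$ are positive and sum to one. The function $\phi[J]$ is smooth near $x$, and its gradient in $x_j$ is $Lw_j(x_j-z)/R$ for $j\in J$.
\item[(b)] If $x$ is generic, no other minimal set has the same filtration time. Hence every simplex that enters at time $\phi[J](x)$ contains $J$.
\item[(c)] If $I$ is minimal at $x$, $|I|\ge2$ and $I\cap J=\emptyset$, then $\rho_{I,J}(x)=|\phi[I](x)-\phi[J](x)|/(2L)$.
\item[(d)] If $x$ is generic and $J\in\cC_k(x)$ for some $k$, then $\|x_i-z\|\ge R/4$ for all $i\in[r]$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) In the Vietoris--Rips case $J$ is a pair and $z$ is its midpoint. In the \v Cech case, recall that an enclosing ball is the smallest one if and only if its center lies in the convex hull of the points on its boundary. By Carath\'eodory's theorem, the center $z$ is a convex combination with positive weights of affinely independent boundary points. These points have the same smallest ball, so they are all of $x_J$. Minimality is an open condition. Near $x$, therefore, $\phi[J]$ is the circumradius of affinely independent points, which is smooth. Differentiate $\|x_j-z\|^2=R^2$, multiply by $w_j$ and sum. This gives $R\,\diff R=\sum_jw_j\langle x_j-z,\diff x_j\rangle$.

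(b) By (a), distinct minimal sets of size at least two have different gradients. So their filtration times cannot agree on a neighborhood of $x$. Every simplex contains a minimal set with the same time, which gives the second claim.

(c) The lower bound follows from \eqref{E:Basic}. For the upper bound, suppose $\phi[I]\le\phi[J]$. A dilation of $x_J$ about $z$ that moves each point inwards by $t\le R$ lowers $\phi[J]$ by $Lt$. In the same way we can raise $\phi[I]$ by $Lt$. The sign of $\phi[I]-\phi[J]$ changes when $t$ passes $(\phi[J]-\phi[I])/(2L)$, which is less than $R$.

(d) Suppose $\|x_i-z\|<R/4$, so that $i\notin J$. Put $u=\phi[J](x)$ and let $\phi[\sigma](x)=u$. By (b), $\sigma\supseteq J$, and so $\phi[\sigma\setminus\{i\}](x)=u$. We also have $\phi[\sigma\cup\{i\}](x)=u$. In the \v Cech case this holds because $x_\sigma\subseteq B(z;R)$, by uniqueness of the smallest ball of $x_J$. In the Vietoris--Rips case the parallelogram law gives $x_\sigma\subseteq B(z;\sqrt3R)$, and $\sqrt3+1/4<2$. Thus coning with the vertex $i$ is a contraction of the relative chain complex of $(K_u,K_{u-})$. The inclusion $K_{u-}\subseteq K_u$ induces isomorphisms in all degrees, so $u$ is neither a birth nor a death time.
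\end{proof}

The next lemma lets us ignore all crossings that involve a set which cannot appear in the diagram.

\begin{lemma}\label{L:Transfer}
Let $x$ be generic, let $\epsilon>0$, and let $\cR$ be a family of index sets whose order is constant on $\Br(x;\epsilon)$. If $\cC_k(y)\subseteq\cR$ for every generic $y\in\Br(x;\epsilon)$, then $\rho_k(x)\ge\epsilon$.
\end{lemma}

\begin{proof}
Let $u_1(y)<\dots<u_n(y)$ be the distinct values of $\phi[J](y)$, $J\in\cR$. On $\Br(x;\epsilon)$ the number $n$ is constant, and each $u_a$ equals a fixed $\phi[J]$. For generic $y$, the diagram $\pd_k(y)$ is supported on the points $(u_a(y),u_b(y))$, $a<b$. Generic points are dense, so by Theorem~\ref{X:Stability} this holds for all $y\in\Br(x;\epsilon)$. These points are distinct, lie off the diagonal and move continuously. By Theorem~\ref{X:Stability} again, their multiplicities are locally constant in $y$, hence constant. Since $\cC_k(x)\subseteq\cR$, both requirements in the definition of $\rho_k$ are met.
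\end{proof}

\subsection{The upper bound for the diagram}\label{SS:Upper}

We dilate by $r^{1/d}$. The points then lie in $D=r^{1/d}M$, which has volume $r$, and $t$ becomes $\tau=r^{1/d}t$. Given any subfamily of the other points, $X_i$ has a conditional density on $D$ between $1/(\Theta r)$ and $\Theta/r$. In this subsection the constants depend only on $d$, $\diam M$ and $\Theta$.

For $x\in D^r$ put $\delta(z)=\max\{1,\min_i\|x_i-z\|\}$. Call $J$ a \emph{candidate} for $x$ if $|J|\le q$ and
\[
x_J\subseteq B(z;14\delta(z))\quad\text{for some }z\in D .
\]
Singletons are candidates, and so are nonempty subsets of candidates.

\begin{lemma}\label{L:Candidate}
\begin{itemize}
\item[(a)] If $y\in\Br(x;1)$ is generic, every $J\in\bigcup_k\cC_k(y)$ is a candidate for $x$.
\item[(b)] If $J\subseteq S$ and $|S|\le2q$, then $\p(J\text{ is a candidate}\mid X_S)\le Ce^{-c\phi[J]}$.
\end{itemize}
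\end{lemma}

\begin{proof}
(a) Let $|J|\ge2$, take the radius $R$ and the weights $w_j$ at $y$, and put $z=\sum_jw_jx_j\in D$. By Lemma~\ref{L:Minimal}(a) and (d), we have $x_J\subseteq B(z;R+2)$ and $\delta(z)\ge R/4-2$. Hence $R+2\le4\delta(z)+10\le14\delta(z)$.

(b) We may assume $r\ge4q$ and $\phi[J]>28$, since otherwise $\phi[J]$ is bounded. For each integer $n\ge0$ fix a maximal $2^{n-2}$-separated subset $D_n$ of $D$, and fix $i\in J$. Suppose that $J$ is a candidate with center $z$. Then $\delta(z)\ge\phi[J]/28>1$. Choose $n$ with $2^n\le\delta(z)<2^{n+1}$, so that $\phi[J]/56<2^n\le\diam D$. A point $z'\in D_n$ nearest to $z$ lies within $29\cdot2^n$ of $X_i$, and $B(z';2^{n-1})$ contains no point of the cloud.

Given $X_i$ and $n$, there are boundedly many such $z'$. For $a\le\diam D$, the set $D\cap B(z';a)$ contains the image of $D$ under the homothety with center $z'$ and ratio $a/\diam D$. Its volume is therefore at least $(a/\diam M)^d$. Expose the at least $r/2$ points outside $S$ one at a time. They all miss $B(z';2^{n-1})$ with conditional probability at most $\exp(-c2^{nd})$. Now sum over $z'$ and over $n$ with $2^n>\phi[J]/56$.
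\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:Upper}]
We have to show $\p(\min_k\rho_k\le\tau)\le Cr^2\tau$, and we may assume $\tau<1$. Let $U\ge0$, and let $I,J,m,\iota$ be as in Lemma~\ref{L:Volume}(b). The density of $X_{I\cup J}$ is at most $(\Theta/r)^m$, and each of the $\iota$ fixed points ranges over a set of volume $r$. We split according to the integer $n$ with $n-1\le\phi[I]\vee\phi[J]<n$. Lemmas~\ref{L:Volume}(b) and \ref{L:Candidate}(b) give
\[
\p\big(I,J\text{ are candidates},\ \rho_{I,J}\le\tau,\ \phi[I]\vee\phi[J]\ge U\big)\le Cr^{\iota-m}\tau\sum_{n>U}n^{2qd}e^{-cn}.
\]
Let $F^1_U$ be the event that such a pair exists with $I\cap J\ne\emptyset$, and $F_U^2$ the event that one exists with $I\cap J=\emptyset$. There are $O(r^m)$ pairs with $|I\cup J|=m$, so
\begin{equation}\label{E:F}
\p(F^\iota_U)\le Ce^{-cU}r^\iota\tau\qquad(\iota=1,2).
\end{equation}
Outside $F_0^1\cup F_0^2$, the order of the family $\cR$ of all candidates is constant on $\Br(\cX;\epsilon)$ for some $\epsilon\in(\tau,1)$. Lemmas~\ref{L:Candidate}(a) and \ref{L:Transfer} then give $\rho_k\ge\epsilon>\tau$ for all $k$.
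\end{proof}

\subsection{The limit law for the filtration}\label{SS:Filtration}

Both limit laws concern the distribution function $P_r(t)$ of a radius, an exponent $a$ and a rate $\kappa>0$. It suffices to prove
\begin{equation}\label{E:Reduction}
P_r(t)=1-e^{-\kappa\Lambda}+o(\Lambda)\quad\text{for every sequence $t=t_r>0$ such that $\Lambda=r^at$ is bounded.}
\end{equation}
Indeed, the ratio then tends to one uniformly on $\Lambda\le\Lambda_0$, for each $\Lambda_0$. For $\Lambda\ge\Lambda_0$, monotonicity places its numerator and denominator in $[1-e^{-\kappa\Lambda_0}-o(1),1]$.

We will also use that, by the continuity of translations in $L^2$,
\begin{equation}\label{E:L2}
\frac1{2s}\iint_{|u-v|\le s}f_1(u)f_2(v)\,\diff u\,\diff v\to\int f_1f_2\qquad(s\to0)
\end{equation}
for $f_1,f_2\in L^2(\R)$.

Let $I,J$ be disjoint sets with sizes between $2$ and $q$, and let $s,\eta>0$. Let $G_{I,J}$ be the event that both sets are minimal and $|\phi[I]-\phi[J]|\le s$. Call a set \emph{$\eta$-regular} if it is minimal and all its weights are at least $\eta$. Let $G_{I,J}^\eta$ be the part of $G_{I,J}$ on which both sets are $\eta$-regular.

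\begin{lemma}\label{L:Two}
Let $\{I,J\}\neq\{I',J'\}$ be two such pairs, and let $\Omega$ be a convex body. Suppose that the points are independent and that, for each of the four sets, all its points are uniform on one translate of $\Omega$. Then the following hold, with $C$ and $\pi$ depending only on $\Omega$.
\begin{itemize}
\item[(a)] $\p(G_{I,J})\le Cs$ and $\p(G_{I,J}\setminus G^\eta_{I,J})\le\pi(\eta)s$, where $\pi(\eta)\to0$ as $\eta\to0$.
\item[(b)] If $I\cup J\ne I'\cup J'$, then $\p(G^\eta_{I,J}\cap G^\eta_{I',J'})\le Cs^2/\eta$. Moreover, $\p(G_{I,J}\cap G_{I',J'})=o(s)$ as $s\to0$, uniformly in the sets and the translates.
\item[(c)] If $I\cup J=I'\cup J'$, all four sets have size $q$ and all points are uniform on $\Omega$, then $\p(G^\eta_{I,J}\cap G^\eta_{I',J'})=o(s)$ as $s\to0$, for fixed $\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By Lemma~\ref{L:Volume}(a), $\phi[J]$ has a bounded density, and it is independent of $X_I$. So $\p(G_{I,J}\mid X_I)\le Cs$. The probability that $I$ is minimal but not $\eta$-regular tends to zero with $\eta$. The same holds with $I$ and $J$ exchanged.

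(b) By symmetry we may assume that some $i\in I$ lies outside $I'\cup J'$. Fix all points but $x_i$, and assume after a translation that $x_i$ ranges over $\Omega$. The function $\psi(x_i)=\phi[I](x)$ is convex. On the set $\Omega_\eta\subseteq\Omega$ where $I$ is $\eta$-regular, $\|\nabla\psi\|\ge\eta$. So $\Omega_\eta\cap\{\psi=v\}$ lies in the boundary of the convex set $\Omega\cap\{\psi\le v\}$, and its $(d-1)$-dimensional Hausdorff measure is at most $\cH^{d-1}(\partial\Omega)$. The coarea formula yields
\begin{equation}\label{E:Coarea}
\p\big(G^\eta_{I,J}\mid X_j,\ j\ne i\big)\le\frac{2s\,\cH^{d-1}(\partial\Omega)}{\eta\,\lambda^d(\Omega)}.
\end{equation}
The event $G^\eta_{I',J'}$ does not depend on $X_i$, so the first claim follows from (a). For the second, take $\eta=\sqrt s$ and use (a) again.

(c) After renaming, there is an $i\in I\cap I'$. Then $J\ne J'$, and neither contains $i$. Fix all points but $x_i$, and put $a=\phi[J]$ and $a'=\phi[J']$. We may assume that $J$ and $J'$ are minimal, so $a\ne a'$ almost surely by Lemma~\ref{L:Minimal}(b). By \eqref{E:Coarea} and dominated convergence, it suffices to show that the conditional probability is $o(s)$ almost surely.

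We claim that on $G_{I,J}$ the point $x_i$ lies within $O(s)$ of one of at most two fixed spheres of radius $a$. The implied constant may depend on the fixed points. In the Vietoris--Rips case this is clear. In the \v Cech case, the $d$ points $x_{I\setminus\{i\}}$ almost surely span a hyperplane. Let $v$ be its unit normal, and let $z_0$ and $R_0$ be their circumcenter and circumradius in it. Almost surely $a\ne R_0$, because $\phi[J]$ has a density and is independent of $X_I$. If $I$ is minimal with time $u$, then $u\ge R_0$ and $x_i$ lies on a sphere of radius $u$ with center $z_0\pm(u^2-R_0^2)^{1/2}v$. If $a<R_0$, this is impossible for $|u-a|\le s$ and small $s$. If $a>R_0$, the centers are smooth in $u$ near $a$. This proves the claim.

The same holds for $G_{I',J'}$ with spheres of radius $a'$. Let $S,S'$ be spheres of radii $a,a'$. If a point is within $\epsilon$ of both, its radial projection to $S$ is within $2\epsilon$ of $S'$. Hence
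\[
\lambda^d\big(S^{(\epsilon)}\cap S'^{(\epsilon)}\big)=O(\epsilon)\,\cH^{d-1}\big(S\cap S'^{(2\epsilon)}\big)=o(\epsilon),
\]
because $\cH^{d-1}(S\cap S')=0$ for distinct spheres when $d\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:Filtration}]
Here the points are not rescaled. The density $g$ exists and is bounded by Lemma~\ref{L:Volume}(a). It is nonzero because $q$ points close to the vertices of a regular simplex form a minimal set. Let $\Lambda=r^{2q}t$ be bounded and put $s=2Lt$.

Let $F$ be the event that $\rho_{I,J}\le t$ for some $I,J$ of size at most $q$ with $|I\cup J|<2q$. By Lemma~\ref{L:Volume}(b), $\p(F)\le Cr^{2q-1}t=o(\Lambda)$. With unions over the unordered pairs of disjoint $q$-sets,
\begin{equation}\label{E:Sandwich}
\bigcup G^\eta_{I,J}\subseteq\{\rho\le t\}\subseteq F\cup\bigcup G_{I,J}.
\end{equation}
The first inclusion is Lemma~\ref{L:Minimal}(c). For the second, suppose that $\rho\le t$ and $F$ fails. Then $\rho_{I,J}\le t$ for two disjoint $q$-sets. If $\phi[I']=\phi[I]$ for some $I'\subsetneq I$, then $\rho_{I,J}\ge\min\{\rho_{I,I'},\rho_{I',J}\}>t$, a contradiction. So $I$ is minimal, and so is $J$. Now Lemma~\ref{L:Minimal}(c) shows that $G_{I,J}$ occurs.

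By Lemma~\ref{L:Two}(a), the probabilities of the outer events in \eqref{E:Sandwich} differ by at most $(C\pi(\eta)+o(1))\Lambda$. We apply Theorem~\ref{X:Stein} to the events $G^\eta_{I,J}$. Define $g^\eta\le g$ like $g$, with ``$\eta$-regular'' in place of ``minimal''. By \eqref{E:L2},
\[
\mu=\frac12\binom rq\binom{r-q}q\iint_{|u-v|\le s}g^\eta(u)g^\eta(v)\,\diff u\,\diff v=(\kappa^\eta+o(1))\Lambda,\qquad\kappa^\eta=\frac{2L}{(q!)^2}\int(g^\eta)^2 .
\]
There are $O(r^{4q-1})$ pairs of events with a common point, and $O(r^{2q})$ of them involve the same $2q$ points. By Lemma~\ref{L:Two}, the error term satisfies
\[
b\le Cr^{4q-1}s^2/\eta+r^{2q}o(s)=o(\Lambda)
\]
for fixed $\eta\le1$. Therefore $\limsup_r\Lambda^{-1}|\p(\rho\le t)-1+e^{-\kappa^\eta\Lambda}|\le C\pi(\eta)$. As $\eta\to0$, we have $g^\eta\to g$ in $L^1$ and so $\kappa^\eta\to\kappa$. This proves \eqref{E:Reduction}.
\end{proof}

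\subsection{The limit law for the diagram}\label{SS:Diagram}

We return to the scaling of Section~\ref{SS:Upper}, with independent uniform points in $D$. The degree $k$ is fixed, and constants may depend on it. Fix $U\ge1$ and $A>18U$; dependence on these parameters is shown by subscripts.

Let $\cQ$ be the set of the half-open cubes of the grid $A\Z^d$ that lie in $D$. Since $M$ is convex, $|\cQ|A^d/r\to1$. For $Q\in\cQ$, let $Q^\circ$ be the set of points at distance at least $9U$ from the complement of $Q$. Given a generic $x\in D^r$, put
\[
V_Q=\{i:x_i\in Q\},\qquad V_Q^\circ=\{i:x_i\in Q^\circ\}.
\]
For $S\subseteq[r]$, let $\sC_j(S,u)$ and $\sB_j(S,u)$ be the spaces of $j$-chains and $j$-boundaries of the subcomplex of $K_u$ spanned by $S$. In degree $-1$ these spaces are zero. Define
\[
\sE_j(u)=\sB_j(V_Q,u)\cap\sC_j(V_Q\setminus V_Q^\circ,u).
\]
This is the space of cycles in the outer layer of $Q$ that bound within $Q$. It increases with $u$.

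A minimal set $J\subseteq V_Q^\circ$ with $|J|\ge2$ is \emph{settled} if $u=\phi[J](x)\le U$ and $\sE_j(u)=\sE_j(u-)$ for $j=k-1,k$. It is \emph{active} if it is settled and belongs to $\cC_k(x_{V_Q})$, the family formed from the points in $Q$ alone. Both properties depend only on the points in $Q$.

\begin{lemma}\label{L:Settled}
Let $J\subseteq V_Q^\circ$ be settled for $x$. Let $y\in\Br(x;1)$ be generic, and suppose that the subsets of $V_Q$ have the same order at $y$ as at $x$. Then $J\in\cC_k(y)$ if and only if $J$ is active for $x$.
\end{lemma}

\begin{proof}
Keep the index sets $V=V_Q$ and $V'=[r]\setminus V_Q^\circ$ defined by $x$, but form all complexes from $y$. Put $u=\phi[J](y)\le U+2$. The order on $V$ is unchanged. Hence $J$ is minimal at $y$, the equalities $\sE_j(u)=\sE_j(u-)$ hold at $y$ for $j=k-1,k$, and $J$ is active if and only if $J\in\cC_k(y_V)$.

For a simplex $\sigma\in K_u$ we have $\diam x_\sigma\le2u+2<9U$, so $\sigma\subseteq V$ or $\sigma\subseteq V'$. Consequently, for $v\le u$,
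\[
\sB_j([r],v)=\sB_j(V,v)+\sB_j(V',v),\qquad\sB_j(V,v)\cap\sB_j(V',v)=\sE_j(v)\cap\sB_j(V',v).
\]
The simplices that enter at time $u$ contain $J$. They thus lie in $V$ and not in $V'$. This has two consequences. First, the relative chain complex of $(K_u,K_{u-})$ is the same for $y$ and for $y_V$. Second, $\sB_j(V',\cdot)$ does not jump at $u$. By the last display, $\dim\sB_j([r],\cdot)$ and $\dim\sB_j(V,\cdot)$ then have the same jump $\Delta_j$ at $u$, for $j=k-1,k$.

These data determine the births and deaths at $u$ in either filtration. Let $n$ be the number of $k$-simplices entering at $u$, and let $\beta$ be the rank of the relative boundary map from degree $k+1$ to degree $k$. The $k$-boundaries of $K_u$ map onto the relative $k$-boundaries, and the kernel consists of those supported in $K_{u-}$. So the number of deaths, which is the dimension of the kernel of $H_k(K_{u-})\to H_k(K_u)$, equals $\Delta_k-\beta$. The Betti number changes by $n-\Delta_{k-1}-\Delta_k$, so the number of births is $n-\Delta_{k-1}-\beta$. Hence $J\in\cC_k(y)$ if and only if $J\in\cC_k(y_V)$.
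\end{proof}

\begin{lemma}\label{L:Unsettled}
Let $\cU$ be the family of minimal sets $J$ with $|J|\ge2$ and $\phi[J]\le U$ that are not settled. Then $\E|\cU|\le(C_U/A+o(1))r$ as $r\to\infty$.
\end{lemma}

\begin{proof}
The set $D'=D\setminus\bigcup_{Q\in\cQ}Q^\circ$ has volume at most $(18dU/A+o(1))r$. A simplex of $K_U$ with a vertex in $Q^\circ$ lies in $Q$. So a member of $\cU$ that is contained in no $V_Q^\circ$ has a vertex in $D'$.

The members of $\cU$ contained in a given $V_Q^\circ$ have distinct times, and at each of these times $\sE_{k-1}$ or $\sE_k$ grows. Their number is at most $\dim\sE_{k-1}(U)+\dim\sE_k(U)$. This is at most the number of simplices of $K_U$ of dimension $k-1$ or $k$ with all vertices in $Q\setminus Q^\circ$.

Thus $|\cU|$ is at most twice the number of simplices of $K_U$ that have at most $\max\{q,k+1\}$ vertices, one of which is in $D'$. Such simplices have diameter at most $2U$, so their expected number is at most $C_U\lambda^d(D')$.
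\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:Diagram}]
We verify \eqref{E:Reduction}. Let $\Lambda=r^2\tau=r^{2+1/d}t$ be bounded, put $s=2L\tau$, and let $r$ be so large that $\tau<1$ and $A^d\le r/2$. Let $G$ be the event that two active sets from different cubes have times that differ by at most $s$. By Lemma~\ref{L:Settled} with $y=x$, active sets belong to $\cC_k(\cX)$. Lemma~\ref{L:Minimal}(c) then gives $G\subseteq\{\rho_k\le\tau\}$.

\medskip
\emph{Step 1: exceptional events.} Besides $F_0^1$ and $F_U^2$ from \eqref{E:F}, we need two more events.

Let $F'$ be the event that $\rho_{I,J}\le\tau$ for two sets of size at most $q$ contained in the same $V_Q$. By Lemma~\ref{L:Volume}(b), for a given cube and given sets this has probability at most $C_Ar^{-|I\cup J|}\tau$. Hence $\p(F')\le C_Ar\tau=o(\Lambda)$.

Call $J$ a \emph{partner} of $I\in\cU$ if
\[
2\le|J|\le q,\qquad I\cap J=\emptyset,\qquad\phi[J]\le U,\qquad|\phi[I]-\phi[J]|\le s,
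\]
and if, in case $I\subseteq V_Q^\circ$ for some $Q$, also $J\cap V_Q=\emptyset$. Let $F''$ be the event that some $I\in\cU$ has a partner.

The event that $I$ belongs to $\cU$ and is contained in no $V_Q^\circ$ depends only on $X_I$. The event that $I\in\cU$ and $I\subseteq V_Q^\circ$ depends only on $V_Q$ and $X_{V_Q}$. Condition on these data in the respective cases. The remaining points are independent and uniform on $D$ or on $D\setminus Q$, with density at most $2/r$. By Lemma~\ref{L:Volume}(a), the conditional expected number of partners of $I$ is at most $C_Urs$. So Lemma~\ref{L:Unsettled} gives
\[
\p(F'')\le C_Urs\,\E|\cU|\le(C_U/A+o(1))\Lambda .
\]

\medskip
\emph{Step 2: outside $G\cup F_0^1\cup F_U^2\cup F'\cup F''$ we have $\rho_k>\tau$.} Let $\cR$ consist of all minimal candidates, including the singletons, except those that are settled but not active.

We first show that $\rho_{I,J}>\tau$ for $I,J\in\cR$. Suppose not. If $I$ is a singleton, we may replace it by a singleton in $J$, and vice versa. Since $F_0^1$ fails, $I$ and $J$ are therefore disjoint and have size at least two. Their times differ by at most $s$, and both are at most $U$ because $F_U^2$ fails. If one of them were contained in no $V_Q^\circ$, it would belong to $\cU$ and the other would be its partner. So $I\subseteq V_Q^\circ$ and $J\subseteq V_{Q'}^\circ$, where $Q\ne Q'$ because $F'$ fails. Since $F''$ fails, both sets are settled, hence active. Then $G$ occurs, a contradiction.

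Choose $\epsilon\in(\tau,1)$ smaller than every $\rho_{I,J}(\cX)$ that exceeds $\tau$. The order of $\cR$ is constant on $\Br(\cX;\epsilon)$. Let $y$ be a generic point of this set, and let $J\in\cC_k(y)$. By Lemma~\ref{L:Candidate}(a), $J$ and its nonempty subsets are candidates. As $J$ is minimal at $y$ and $F_0^1$ fails, $J$ is minimal at $\cX$. As $F'$ fails, the subsets of each $V_Q$ have the same order at $y$ as at $\cX$. By Lemma~\ref{L:Settled}, $J$ is active if it is settled. Thus $J\in\cR$, and Lemma~\ref{L:Transfer} gives $\rho_k\ge\epsilon$.

Together with Step 1 and \eqref{E:F}, this proves
\begin{equation}\label{E:Compare}
0\le\p(\rho_k\le\tau)-\p(G)\le\big(Ce^{-cU}+C_U/A+o(1)\big)\Lambda .
\end{equation}

\medskip
\emph{Step 3: the probability of $G$.} In this step constants depend on $A$ and $U$. Condition on all the sets $V_Q$, and put $n_Q=|V_Q|$. The points are then independent and uniform in their cubes. Let $h_n$ be the intensity function of the times of the active sets in a cube with $n$ independent uniform points. By Lemma~\ref{L:Volume}(a) it exists and $h_n\le Cn^q$. It vanishes outside $[0,U]$.

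For $I\subseteq V_Q$ and $J\subseteq V_{Q'}$ with $Q\ne Q'$ and $2\le|I|,|J|\le q$, let $H_{I,J}$ be the part of $G_{I,J}$ on which both sets are active. This event depends only on the points in $Q$ and $Q'$, and $G$ is the union of these events over unordered pairs. We apply Theorem~\ref{X:Stein} conditionally, with one independent variable for each cube.

Each event has probability at most $Cs$. Two events with exactly one common cube occur together with probability at most $Cs^2$, as one sees by conditioning on the points in that cube. Two distinct events with the same two cubes have different unions $I\cup J$. By Lemma~\ref{L:Two}(b) they occur together with probability $o(s)$, uniformly. The counts $n_Q$ are binomial with mean $A^d$, so each of their moments is bounded. Therefore the error term satisfies
\[
\E b\le Cr^3s^2+r^2o(s)=o(\Lambda).
\]

The conditional mean is a sum over ordered pairs of cubes,
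\[
\mu=s\sum_{Q\ne Q'}\psi_s(n_Q,n_{Q'}),\qquad\psi_s(n,n')=\frac1{2s}\iint_{|u-v|\le s}h_n(u)h_{n'}(v)\,\diff u\,\diff v .
\]
Here $\psi_s(n,n')\le C(nn')^q$, and $\psi_s(n,n')\to\int h_nh_{n'}$ by \eqref{E:L2}. The counts are exchangeable, and any four of them converge in law to independent copies of a Poisson variable $N$ with mean $A^d$. Put $h=A^{-d}\,\E h_N$. Since $|\cQ|\sim r/A^d$, the first two moments of $\mu/(r^2s)$ converge to $\int h^2$ and $(\int h^2)^2$. In the second moment, the $O(r^3)$ terms with a repeated cube are negligible. Hence $\E|\mu-r^2s\int h^2|=o(\Lambda)$, and
\begin{equation}\label{E:G}
\p(G)=1-\exp\Big(-2L\Lambda\int h^2\Big)+o(\Lambda).
\end{equation}

\medskip
\emph{Step 4: the constant.} Members of $\cC_k(\cX)$ are candidates. By Lemmas~\ref{L:Volume}(a) and \ref{L:Candidate}(b), the density $g_{k,r}$ exists and
\[
g_{k,r}(u)\le C\sum_{j=2}^qu^{d(j-1)-1}e^{-cu}\le Ce^{-cu}.
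\]
The active sets contribute $r^{-1}|\cQ|\,\E h_{n_Q}$ to $g_{k,r}$, and this function converges to $h$ in $L^1$. In particular $h\le C$, with $C$ independent of $A$ and $U$. By Lemma~\ref{L:Settled}, every other set counted by $g_{k,r}$ belongs to $\cU$ or has time greater than $U$. So
\[
\limsup_{r\to\infty}\|g_{k,r}-h\|_{L^1}\le Ce^{-cU}+C_U/A .
\]
The right side becomes arbitrarily small if we choose first $U$ and then $A$ large. Hence $(g_{k,r})_r$ is a Cauchy sequence in $L^1$, and its limit $g_k$ is bounded by $C$. The functions $h$ do not depend on $M$, so neither does $g_k$. Moreover $|\int g_k^2-\int h^2|\le Ce^{-cU}+C_U/A$. With \eqref{E:Compare} and \eqref{E:G} we get
\[
\limsup_{r\to\infty}\Lambda^{-1}\big|\p(\rho_k\le\tau)-1+e^{-\kappa_k\Lambda}\big|\le Ce^{-cU}+C_U/A .
\]
Letting $A\to\infty$ and then $U\to\infty$ proves \eqref{E:Reduction}.

\medskip
\emph{Step 5: $g_k\ne0$.} For $k=0$ there are $r-1$ distinct death times, so $\int g_0=1$.

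Let $k\ge1$. The vertices of a regular $(k+1)$-simplex in $\R^d$ have a nonempty $k$th \v Cech diagram. The vertices of a regular $(2k+2)$-gon have a nonempty $k$th Vietoris--Rips diagram, because just below the diameter their complex is the boundary of a $(k+1)$-dimensional cross-polytope. By Theorem~\ref{X:Stability}, there is in either case a generic configuration $w$ of $m$ points with $\pd_k(w)\ne\emptyset$. After scaling, choose a compact neighborhood $O$ of $w$ on which the order is constant and all points have norm at most $1/20$.

Call a cube of the unit grid in $D$ \emph{marked} if it contains exactly $m$ points and these, listed by increasing index and taken relative to its center, form an element of $O$. The probability that a cube is marked tends to $p_0=e^{-1}\lambda^{dm}(O)/m!>0$, and for two cubes it tends to $p_0^2$. So the number of marked cubes, divided by $r$, tends to $p_0$ in probability.

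Suppose that all points in a unit cube lie within $1/10$ of its center. Their filtration times are at most $L/10$, while edges that leave the cube enter at time $L/5$ or later. Hence all points of their own diagram are points of the diagram of the whole cloud. Each marked cube therefore contributes a different member of $\cC_k(\cX)$, and $\int g_k\ge p_0$.
\end{proof}

\subsection{Feature vectors}\label{SS:Features}

\begin{proof}[Proof of Proposition~\ref{P:Jump}]
On $\Br(x;\epsilon)$ with $\epsilon<\rho_k(x)$, each coordinate of $Z_k$ is zero or a fixed $\phi[J]$. So $\zeta_k\ge\rho_k$, and the upper bound follows from Theorem~\ref{T:Upper}.

For the lower bound we use the scaling and the marked cubes of Step 5 above. By monotonicity we may assume $\tau\le1/2$. Fix a point $(\phi[J](w),\phi[J'](w))$ of $\pd_k(w)$ with $J,J'$ minimal. Condition on which indices lie in each unit cube and on which cubes are marked. The $n$ marked configurations are independent and uniform on $O$. Through $J$ and $J'$ they give iid points $(b_i,e_i)$ of the diagram, with $c_0\le b_i\le1$ for a constant $c_0>0$. By Lemma~\ref{L:Minimal}(a), the gradients of $\phi[J]$ and $\phi[J']$ are linearly independent on $O$. So $(b_i,e_i)$ has a density, and the ratios $e_i/b_i$ are almost surely distinct.

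Suppose that $|b_i-b_j|\le c_0\tau$ for some $i\ne j$. Let $y(\theta)$ be the cloud obtained by dilating the $i$th marked configuration by $\theta$ about the center of its cube. Put $\theta_0=b_j/b_i$. Then $|\theta_0-1|\le\tau$ and $y(\theta_0)\in\Br(\cX;\tau)$. For $\theta$ near $\theta_0$, the diagram of $y(\theta)$ contains $(\theta b_i,\theta e_i)$ and $(b_j,e_j)$. At $\theta_0$ these points have equal births and different deaths. Let $\theta\to\theta_0$ from the side on which the point with the later death has the earlier birth, along a sequence for which their positions in the list are fixed. Any limit of these lists violates the lexicographic order. So $Z_k$ is discontinuous at $y(\theta_0)$, and $\zeta_k\le\tau$.

Divide $[0,1]$ into $N=\lceil1/(c_0\tau)\rceil$ equal intervals. By Maclaurin's inequality, the probability that the $b_i$ fall into distinct intervals is largest when the intervals are equally likely. It is thus at most $\exp(-n(n-1)/(2N))$. For large $r$ we have $n\ge p_0r/2$ with probability at least $1/2$. Hence $\p(\zeta_k\le\tau)\ge c\min\{1,r^2\tau\}$.
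\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:Approx}]
The coordinates of $Z_k$ are bounded, in case (b) by $\diam M$. So it suffices to treat $p=1$. Put
\[
\omega(x,t)=\sup\{\|Z_k(y)-Z_k(x)\|_\infty:y\in M^r\cap\Br(x;t)\}.
\]
Suppose that $\E\,\omega(\cX_0,t)\le at$ for all $t>0$. By Markov's inequality,
\[
\E\|Z_{k,0}-Z_{k,0}^{(m)}\|_\infty\le\inf_{t>0}\big\{at+C(\gamma_\nu(m)/t)^\nu\big\}\le C(a\gamma_\nu(m))^{\nu/(\nu+1)} .
\]
This balancing is the one used in \cite{KR}. It remains to find $a$.

For the Vietoris--Rips and \v Cech filtrations, \eqref{E:Lip} gives $\omega(x,t)\le Lt+C\,\mathbf 1\{\rho_k(x)\le t\}$. By Theorem~\ref{T:Upper} we can take $a=Cr^{2+1/d}$ in case (b). The same theorem with $\Theta=1$, together with the bound on the density, gives a finite $a$ in case (a).

Now let $\phi$ be subanalytic, and let $z$ be a coordinate of $Z_k$. On each of the finitely many definable sets where the order is constant, $z$ is zero or a fixed $\phi[J]$. So $z$ is definable. Let $S_v$ be the boundary of $\{y\in M^r:z(y)>v\}$. If $v$ lies strictly between the infimum and the supremum of $z$ on the connected set $M^r\cap\Br(x;t)$, this set meets $S_v$. The oscillation of $z$ on it is therefore at most
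\[
\int_{\inf z}^{\sup z}\mathbf 1\big\{x\in S_v^{(\sqrt r\,t)}\big\}\,\diff v .
\]
By Lemma~\ref{L:Tube} and Fubini's theorem, the integral of this expression over $x\in M^r$ is at most $Ct$. Summing over the coordinates and using the bound on the density gives a finite $a$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:FCLT}]
The sequence $Y_j=f(Z_{k,j})-\E f(Z_{k,0})$ is bounded and adapted to $\cM_j=\sigma(\epsilon_i:i\le j)$. The cloud $\cX_m^{(m)}$ is independent of $\cM_0$ and has the law of $\cX_0$. By Theorem~\ref{T:Approx}(a),
\begin{equation}\label{E:Projective}
\sum_{m\ge1}\E\big\|\E[Y_m\mid\cM_0]\big\|\le C\sum_{m\ge1}\E\|Z_{k,0}-Z_{k,0}^{(m)}\|_\infty<\infty .
\end{equation}
As $Y_0$ is bounded, the covariances are absolutely summable. In particular, $W_n(u)=n^{-1/2}\sum_{j=1}^{\lfloor nu\rfloor}Y_j$ is bounded in $L^2$ for $u\le1$.

By Theorem~\ref{X:DR}, for every $v\in\R^\ell$ the process $v^TW_n$ converges to a Brownian motion with variance $v^T\Gamma v$. So $(W_n)$ is tight, and every limit point $W$ is continuous. For $u<u'$, \eqref{E:Projective} gives
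\[
\E\big\|\E[W_n(u')-W_n(u)\mid\cM_{\lfloor nu\rfloor}]\big\|\le Cn^{-1/2}.
\]
Together with uniform integrability, this shows that $W$ is a martingale. Each $v^TW$ has quadratic variation $u\,v^T\Gamma v$ at time $u$. By polarization and L\'evy's characterization, $W$ is a Brownian motion with covariance matrix $\Gamma$.
\end{proof}

\appendix
\section{External results}\label{S:External}

\begin{theorem}[see van den Dries and Miller \cite{DM}]\label{X:Tame}
Call a subset of a Euclidean space definable if it is globally subanalytic. Call a function definable if its graph is, and a family $(S_a)_a$ definable if $\{(a,x):x\in S_a\}$ is. Semialgebraic sets and compact subanalytic sets are definable. The class is closed under Boolean operations, products and projections. The boundary of a definable set is definable and has empty interior, and the boundaries of a definable family form a definable family. A definable set with empty interior is a Lebesgue null set. The members of a definable family have a bounded number of connected components.
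\end{theorem}

\begin{theorem}[Cohen-Steiner et al.\ \cite{CEH}; see {\cite[Section VIII.2]{EH}}]\label{X:Stability}
The bottleneck distance between $\pd_k(x)$ and $\pd_k(y)$ is at most $\max_J|\phi[J](x)-\phi[J](y)|$.
\end{theorem}

\begin{theorem}[a case of Theorem 1 in Arratia et al.\ \cite{AGG}]\label{X:Stein}
Let $(\xi_i)$ be independent random elements. Let $(G_\alpha)$ be finitely many events, where $G_\alpha$ depends only on $(\xi_i:i\in S_\alpha)$ and $S_\alpha\ne\emptyset$. Put $\mu=\sum_\alpha\p(G_\alpha)$ and
\[
b=\sum_{\alpha,\beta:\ S_\alpha\cap S_\beta\ne\emptyset}\p(G_\alpha)\p(G_\beta)+\sum_{\alpha\ne\beta:\ S_\alpha\cap S_\beta\ne\emptyset}\p(G_\alpha\cap G_\beta).
\]
Then $|\p(\bigcup_\alpha G_\alpha)-1+e^{-\mu}|\le b$.
\end{theorem}

\begin{theorem}[a case of Theorem 1 in Dedecker and Rio \cite{DR}]\label{X:DR}
Let $(\epsilon_j)_{j\in\Z}$ be iid and $\cM_0=\sigma(\epsilon_i:i\le0)$. Let $Y_j=H(\epsilon_j,\epsilon_{j-1},\dots)$ be real, centered and square integrable. If $\sum_{m\ge1}Y_0\,\E[Y_m\mid\cM_0]$ converges in $L^1$, then $n^{-1/2}\sum_{j=1}^{\lfloor n\cdot\rfloor}Y_j$ converges weakly to a Brownian motion with variance $\sum_{j\in\Z}\E[Y_0Y_j]$.
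\end{theorem}

\end{document}
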